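\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\one}{\mathbf{1}}

\title{\bf Finite-time Gossiping with One Exceptional Step\\ or with Nearly the Fewest Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a gossip step two nodes move to the midpoint of their values, or, if the step is asymmetric, only one of them does. Shi, Li, Johansson and Johansson proved that symmetric midpoint steps can bring $n$ nodes to consensus in finite time only if $n$ is a power of two. With asymmetric steps they found the least number of node updates and left open the least number of time steps. We strengthen both results in the same setting, where any two nodes may interact and the schedule is fixed in advance. First, for every $n$ the exact average can be computed by symmetric steps of which at most one has a weight other than $1/2$. The least number of node updates for this is $n\kappa_n+O(n^{3/4}\log n)$, where $\kappa_n$ is the Knuth--Yao cost of rolling a fair $n$-sided die. A single asymmetric step in place of the weighted one also gives consensus, with the same optimal cost for all $n$ outside a set of density zero. Second, let $n=2^m+r$ with $0\le r<2^m$, and allow any number of symmetric and asymmetric steps of weight $1/2$. Then the least number of time steps is $mn/2+2r-r^2/2^m+O(\sqrt n)$. The error vanishes when $2^m$ divides $r^2$, its order cannot be improved in general, and the bound is attained with the least possible number of node updates.
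\end{abstract}

\section{Introduction}

\subsection{Motivation and Related Work}

A gossip algorithm drives a network to agreement through interactions between two nodes at a time. Most such algorithms converge only in the limit \cite{Boyd}. It is natural to ask when agreement can be reached exactly, and at what cost.

Shi, Li, Johansson and Johansson \cite{SLJJ} studied this question for interactions of weight $1/2$. Write $n=2^m+r$ with $0\le r<2^m$. Their first theorem says that symmetric steps suffice if and only if $r=0$, and that $mn$ node updates are then optimal; see also \cite{KP}. Their second theorem says that, once asymmetric steps are allowed, the optimum is $mn+2r$ node updates for every $n$. The algorithm they give has $mr$ asymmetric steps and $r+m(n+r)/2$ time steps. In \cite[Remark 5]{SLJJ} they note that it does not always minimize the number of time steps, and they leave that minimum undetermined.

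Other work avoids the power-of-two condition by enlarging the set of operations. Ko and Gao \cite{KG} studied factorizations of the averaging matrix on general connected graphs. There are also finite-time schemes based on general stochastic matrices \cite{HSJ}, on averaging over cliques \cite{Clique}, on weighted sparse graph sequences \cite{Base}, and on auxiliary variables \cite{CECA}. The closest result is due to Janzer, Johnson and Leader \cite[Theorem 1.4]{JJL}. With an arbitrary weight at every symmetric step, they showed that the least number of time steps lies between $\frac12n\log_2n$ and $\frac12n\log_2n+2n$. Their construction uses, in general, linearly many weights different from $1/2$. For a single known initial vector, Coviello Gonzalez and Chrobak \cite{CC} characterized when midpoint steps can produce agreement.

We address two questions. How few steps must depart from the midpoint rule when $n$ is not a power of two? And how many time steps does asymmetric gossiping need?

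\subsection{Model}

The node set is $\mathrm V=\{1,\dots,n\}$, $n\ge2$, and every pair of nodes may interact. The state $x(t)\in\mathbb R^n$ evolves by $x(t+1)=P_tx(t)$. Each \emph{step} $P_t$ is one of the matrices
\[
M_{ij}(p)=I_n-p\,(e_i-e_j)(e_i-e_j)^T,\qquad M^*_{ij}=I_n-\tfrac12\,e_i(e_i-e_j)^T,
\]
where $i\ne j$ and $0\le p\le1$. The step $M_{ij}(p)$ is \emph{symmetric} and updates both $i$ and $j$. We call it a \emph{midpoint step}, written $M_{ij}$, if $p=1/2$, and a \emph{weighted step} otherwise. The step $M^*_{ij}$ is \emph{asymmetric}. It updates only node $i$, which moves halfway towards node $j$. The model of \cite{SLJJ} consists of the midpoint steps and the asymmetric steps.

\begin{definition}
An algorithm is a finite sequence $P_0,\dots,P_{T-1}$ of steps. It is \emph{convergent} if
\[
\Psi:=P_{T-1}\cdots P_0=\one\beta^T
\]
for some vector $\beta$, that is, if it reaches consensus from every initial state.
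\end{definition}

We write $T$ for the number of time steps, $A$ for the number of asymmetric steps, and $U=2T-A$ for the number of node updates. The vector $\beta$ is a probability vector. If $A=0$, then $\beta=\one/n$ and the algorithm computes the exact average. Otherwise it computes a weighted mean.

\subsection{Main Results}

Throughout, $n=2^m+r$ with $0\le r<2^m$, and logarithms are to base two. Put
\begin{equation}\label{kappa}
\kappa_n:=\sum_{k\ge0}\Big(1-\frac{n\lfloor 2^k/n\rfloor}{2^k}\Big).
\end{equation}
This is the least expected number of fair coin tosses that simulate a fair $n$-sided die \cite{KY,Brand}. It equals $m$ if $r=0$, and it always lies between $\log n$ and $\log n+2$.

\begin{theorem}\label{thm1}
For every $n$ there is a convergent algorithm whose steps are all symmetric and include at most one weighted step. The least number $\mathbf C_n$ of node updates of such an algorithm satisfies
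\[
n\kappa_n-4m-6\le \mathbf C_n\le n\kappa_n+O(n^{3/4}\log n).
\]
More generally, a convergent algorithm with only symmetric steps, $W$ of them weighted, has $U\ge n\kappa_n-4(m+1)W-2$.
\end{theorem}

Thus the formula $mn$ of \cite{SLJJ} extends to all $n$ with $\kappa_n$ in place of $m$, and even $o(n/\log n)$ weighted steps would save only $o(n)$ updates. In time steps, the upper bound is at most $\frac12n\log n+n+o(n)$. For large $n$ this improves the upper bound stated in \cite{JJL}, although only one weighted step is used.

The next theorem settles the time-step problem of \cite{SLJJ} up to an additive $2\sqrt n$.

\begin{theorem}\label{thm2}
Let $\mathbf T_n$ be the least number of time steps of a convergent algorithm made of midpoint steps and asymmetric steps, and let
\[
L_n:=\frac{mn}{2}+2r-\frac{r^2}{2^m}.
\]

(i) For every $n$, we have $L_n\le \mathbf T_n<L_n+2\sqrt n$. If $2^m$ divides $r^2$, then $\mathbf T_n=L_n$.

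(ii) These upper bounds are attained by an algorithm with exactly $mn+2r$ node updates, which is the least possible number.

(iii) If $1\le r\le 2^{m/2}/300$, then $\mathbf T_n\ge L_n+r/2$. Hence the error in (i) cannot be replaced by $o(\sqrt n)$.
\end{theorem}

When $r$ is close to $2^m$, the algorithm of \cite{SLJJ} takes about $\frac34n\log n$ time steps, while $L_n$ is about $\frac12n\log n$. Our last theorem shows how little asymmetry is needed.

\begin{theorem}\label{thm3}
If $n$ is not a power of two, there is a convergent algorithm made of midpoint steps and exactly one asymmetric step. The least number $\mathbf C^*_n$ of node updates of such an algorithm satisfies
\[
\mathbf C^*_n\le n\kappa_n+O(n^{3/4}\log n).
\]
Moreover, $\mathbf C_n^*\ge n\kappa_n-O(n^{3/4})$ for all such $n$ outside a set that has $O(\sqrt x)$ elements in $[1,x]$.
\end{theorem}

The lower bounds combine a path count with the observation of Knuth and Yao \cite{KY} that short paths carry only dyadic probabilities. The constructions run the hypercube algorithm of \cite{SLJJ} first on the rows and then on the columns of an array of side about $\sqrt n$. All corrections are made between these two phases.

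\subsection{Application: Lazy Swaps and Quantum Gossip}

Theorem \ref{thm1} gives short shuffles in which every card becomes uniformly distributed and only one coin is biased. It also gives finite-time agreement of the reduced states of any number of qubits, using at most one unevenly weighted swap.

\subsection{Paper Organization}

Section \ref{sec:sym} proves Theorem \ref{thm1} and contains the construction used for Theorem \ref{thm3}. Section \ref{sec:asym} proves Theorems \ref{thm2} and \ref{thm3}. Section \ref{sec:app} gives the applications and Section \ref{sec:con} concludes. Two proofs are deferred to the Appendix.

\subsection*{Notation and Terminology}

We write $u_+=\max\{u,0\}$, and $\{u\}$ is the fractional part of $u$. All implied constants are absolute. We set
\[
N=2^m,\qquad Q=2^{\lfloor m/2\rfloor},\qquad R=2^{\lceil m/2\rceil},
\]
so that $QR=N$ and $Q\le R\le 2Q$.

A \emph{path from $(i,t)$} is a sequence of nodes $i=i_t,i_{t+1},\dots,i_T$ for which all the numbers $[P_s]_{i_{s+1}i_s}$, $t\le s<T$, are positive. Its \emph{weight} is their product. Its \emph{length} is the number of $s$ for which $P_s$ updates $i_{s+1}$. The entry $[\Psi]_{kl}$ is the total weight of the paths from $(l,0)$ that end at $k$. A path of length $\ell$ that meets no weighted step has weight $2^{-\ell}$.

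\section{Symmetric Gossip Algorithms}\label{sec:sym}

We first collect three tools. We then prove the existence statement, the lower bound and the upper bound of Theorem \ref{thm1}, in that order.

\subsection{Three Mixing Lemmas}

A \emph{cluster} is a nonempty set of nodes that hold a common value. The first lemma iterates the three-node arrangement of \cite{SLJJ}.

\begin{lemma}\label{merge}
Let $2^k$ disjoint clusters be given whose sizes differ by at most one. Midpoint and asymmetric steps can bring all their nodes to the arithmetic mean of the $2^k$ cluster values, updating each node exactly $k$ times. At most $2^k-1$ of the steps are asymmetric, and none is if the sizes are equal.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Let $k=1$. If one cluster has an extra node, that node first takes an asymmetric step towards a node of the other cluster. The remaining nodes are matched across the two clusters and take midpoint steps. For $k>1$, form two families of $2^{k-1}$ clusters, sharing out the larger clusters as evenly as possible. The total sizes of the families differ by at most one. Apply induction to each family, and then apply the case $k=1$.
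\end{proof}

We call this operation \emph{merging}. For $2^k$ single nodes it is the hypercube algorithm, which uses only midpoint steps and $k2^k$ node updates. We then say that we \emph{average} the nodes.

The second lemma is the binary dilution method of Thies et al.\ \cite{Thies}.

\begin{lemma}\label{dilute}
Let $c\in(0,1)$ be a multiple of $2^{-k}$. Given $k$ nodes holding $v$ and $k$ nodes holding $0$, at most $k$ midpoint steps on at most $k+1$ of them produce one node holding $cv$ and another holding $v/2$.
\end{lemma}

\begin{proof}
Write $c=\sum_{j=1}^{k'}c_j2^{-j}$ in binary, with $c_{k'}=1$ and $k'\le k$. Let a node holding $0$ take midpoint steps with fresh nodes holding $c_{k'}v,c_{k'-1}v,\dots,c_1v$, in this order. It ends with $cv$, and its first partner keeps $v/2$.
\end{proof}

The third lemma is quoted. It is needed only for bounded $n$, because Proposition \ref{fast} below covers all large $n$.

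\begin{lemma}[{\cite[Theorem 1(a)]{CC}}]\label{mix}
Let $n\ge4$, and let $x\in\mathbb Z^n$ have an integer mean. Midpoint steps can bring $x$ to consensus if and only if, for every odd $b\ge1$ modulo which all entries of $x$ are congruent, the mean is congruent to them as well.
\end{lemma}

The condition holds in particular whenever two entries of $x$ differ by one of $1,2,4,\dots$.

\subsection{Existence}\label{sec:exist}

If $r=0$, we average all nodes. Let $r>0$. Average the first $N$ nodes, and then average the last $N$ nodes. Whatever the initial state was, the state is now a linear combination of $\one$ and
\begin{equation}\label{twovalued}
u=(\underbrace{1,\dots,1}_{r},\underbrace{0,\dots,0}_{N})^T.
\end{equation}
Every step fixes $\one$, so it remains to bring the single vector $u$ to consensus.

Apply a weighted step with $p=1/n$ to a node holding $1$ and a node holding $0$. After multiplication by $n$, the state is an integer vector with mean $r$, and it has the entries $0$ and $1$. For $n\ge5$, Lemma \ref{mix} completes the algorithm. For $n=3$ the unscaled state is $(\frac23,\frac13,0)$, and one midpoint step completes it.

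\subsection{Complexity}

Consider a convergent algorithm with only symmetric steps, $W$ of them weighted. Choose a path at random from time $0$, with probability equal to its weight divided by $n$. All steps are doubly stochastic, so the position of the path is uniform on $\mathrm V$ at every time. Its length $\ell$ therefore has mean $2T/n=U/n$, and it meets a weighted step with probability at most $2W/n$.

Fix a starting node, an end node and an integer $k\ge0$. Consider the paths between these nodes that have length at most $k$ and meet no weighted step. Their total weight is a multiple of $2^{-k}$ and is at most $1/n$. Summing over the $n^2$ pairs of nodes gives
\[
\mathbb P(\ell\le k)\le \frac{n\lfloor 2^k/n\rfloor}{2^k}+\frac{2W}{n}.
\]
The $k$th term of \eqref{kappa} is less than $n2^{-k}$. Hence
\[
\frac Un\ge\sum_{k=0}^{2m+1}\mathbb P(\ell>k)\ge\kappa_n-\frac{n}{2^{2m+1}}-\frac{4(m+1)W}{n}.
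\]
Since $n^2<2^{2m+2}$, we obtain $U\ge n\kappa_n-4(m+1)W-2$. This gives both lower bounds of Theorem \ref{thm1}.

\subsection{A Fast Algorithm}

One construction gives the upper bounds in both Theorem \ref{thm1} and Theorem \ref{thm3}.

\begin{proposition}\label{fast}
Let $n$ be sufficiently large and not a power of two. There is a convergent algorithm with at most $n\kappa_n+O(n^{3/4}\log n)$ node updates in which all steps but one are midpoint steps. The remaining step can be chosen to be (a) weighted, or (b) asymmetric.
\end{proposition}

\begin{proof}
Write $\theta=N/n=\sum_{j\ge1}\theta_j2^{-j}$ in binary. This number is not a dyadic rational. If $1/n=\sum_k b_k2^{-k}$ in binary, then \eqref{kappa} gives $\kappa_n=n\sum_k kb_k2^{-k}$. Therefore
\begin{equation}\label{kappa2}
\kappa_n=m+\frac1\theta\sum_{j\ge1}j\theta_j2^{-j}.
\end{equation}
In case (a) put $\theta^*=\theta$. In case (b) let $\theta^*$ be $\theta$ truncated after $m+3$ binary places. Put
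\[
h=\lfloor m/4\rfloor,\qquad H=2^h,\qquad \theta^\circ=\sum_{j\le h}\theta_j2^{-j},\qquad \rho=\theta^*-\theta^\circ,\qquad y=2Q\rho .
\]
Then $0\le\rho<1/H$. Let $K$ and $B$ be the largest multiples of $H$ such that
\[
s:=n-KR\ge 3n/H,\qquad BQ\le n-6n^{3/4}.
\]
Both $s$ and $n-BQ$ are $O(n^{3/4})$. Also $K<2Q$, $B<4Q$ and $K\theta=Q(1-s/n)$.

We shall assemble $B$ disjoint sets of $Q$ nodes, called \emph{columns}, all with the same sum. We first describe the algorithm, and then check that enough nodes are available.

\medskip
\noindent{\it Step 1: rows and reservoir.} Average a set of $2^{\lceil\log s\rceil}$ nodes, and keep $s$ of them as the \emph{reservoir}. Divide the other $KR$ nodes of the network into $K$ \emph{rows} of size $R$, and average each row. Subtracting a multiple of $\one$ from the state, we may assume that the reservoir holds $0$. Let $S$ be the sum of the $K$ row values, and put
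\[
v=\frac{S}{2Q},\qquad f=\frac{\theta^*S}{Q}.
\]
The sum of all node values is $RS=n\theta S/Q$.

\medskip
\noindent{\it Step 2: the leading digits.} For each $j\le h$ with $\theta_j=1$, divide the rows into blocks of $2^j$ rows. For each block, do the following $B/2^j$ times: take one fresh node from each of its rows, and average these nodes. This gives $B$ copies of the mean of the block. Put one copy in each column.

Each column now has $K\theta^\circ$ nodes, with sum $\theta^\circ S$. Each row has supplied $B\theta^\circ$ nodes.

\medskip
\noindent{\it Step 3: the remaining digits.} Do the following $D:=\lceil B\rho\rceil+3$ times: take one fresh node from each row and $2Q-K$ fresh reservoir nodes, and average them. This gives $2QD$ \emph{carriers}, each holding $v$. Put $\lfloor y\rfloor$ carriers in each column.

Let $c=\{4Qy\}$, and produce one node holding $cv$. In case (a), use one weighted step on a carrier and a reservoir node. In case (b), $c$ is a multiple of $2^{-(m+3)}$, and we use Lemma \ref{dilute}, or simply a reservoir node if $c=0$. Form a set of $4Q$ nodes from this node, $\lfloor4Q\{y\}\rfloor$ fresh carriers, and fresh reservoir nodes. Average the set, so that all its nodes hold $\{y\}v$, and put one of them in each column.

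Fill every column up to size $Q$ with reservoir nodes. Each column then has sum
\[
\theta^\circ S+yv=\theta^*S=Qf.
\]

\noindent{\it Step 4: correcting the sum.} In case (a) the sum of all node values is already $nf$. In case (b) let $c'=4n(\theta-\theta^*)=4(N-n\theta^*)$. This is a multiple of $2^{-(m+1)}$, and $0<c'<n/(2N)<1$. Produce a node holding $c'v$ by Lemma \ref{dilute}, from fresh carriers and reservoir nodes. Let it take an asymmetric step towards a fresh reservoir node. The sum of all node values decreases by $c'v/2=n(\theta-\theta^*)S/Q$, and so becomes $nf$.

\medskip
\noindent{\it Step 5: columns.} Average each column, so that all its nodes hold $f$. By Step 4, the other $n-BQ$ nodes have mean $f$. Add column nodes to them until their number reaches the next power of two, and average this set. Now every node holds $f$.

\medskip
\noindent{\it Availability of nodes.} Before it is filled, a column has at most
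\[
K\theta+2Q/H+1\le Q-Q/H+1\le Q
\]
nodes. The number of carriers needed is at most $By+4Q+2(m+3)$. For large $n$ this is at most $By+6Q\le2QD$. Each row supplies
\[
B\theta^\circ+D\le B\theta+4\le R(1-6n^{-1/4})+4\le R
\]
nodes, again for large $n$.

It remains to check the reservoir. Consider all nodes drawn from the rows and the reservoir in Steps 2--4. Such a node lies in a column unless it is of one of the following two kinds.
\begin{itemize}
\item It is a carrier that was not put directly in a column. There are $2QD-B\lfloor y\rfloor\le 12Q$ of these.
\item It is a reservoir node used to produce $cv$ or $\{y\}v$, or used in Step 4. For large $n$ there are at most $5Q$ of these.
\end{itemize}
So at most $BQ+17Q$ nodes are drawn. Since $KB<8N$ and $\theta-\theta^*<1/(8N)$, the number drawn from the rows is at least
\[
KB\theta^*\ge KB\theta-1=BQ(1-s/n)-1.
\]
The number drawn from the reservoir is therefore at most
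\[
BQs/n+18Q\le s-6sn^{-1/4}+18Q\le s.
\]
The last inequality holds because $s\ge3n^{3/4}$ and $Q\le\sqrt n$.

\medskip
\noindent{\it Cost.} Averaging the rows and the columns takes at most $n\log R+n\log Q=mn$ updates. Step 2 takes $KB\sum_{j\le h}j\theta_j2^{-j}$ updates, and $KB\le n^2/N=n/\theta$. By \eqref{kappa2}, these contributions total at most $n\kappa_n$. Since $QD=O(n^{3/4})$, all other operations together take $O(n^{3/4}\log n)$ updates. The schedule depends only on $n$.
\end{proof}

For $r=0$ the hypercube algorithm has $mn=n\kappa_n$ updates. The finitely many $n$ that remain are covered by Section \ref{sec:exist}, after enlarging the implied constant. This completes the proof of Theorem \ref{thm1}.

\section{Asymmetric Gossiping}\label{sec:asym}

In this section every step is a midpoint step or an asymmetric step. We first prove a family of lower bounds, and then construct an algorithm that nearly meets two of them at once.

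\subsection{Complexity}

For an integer $J\ge0$ and $0<b\le1$, define
\[
\varphi_J(b)=\sum_{k=0}^{\lceil\log(1/b)\rceil+J-1}\Big(1-\frac{n\lfloor2^kb\rfloor}{2^k}\Big)_+ .
\]
In a convergent algorithm every $\beta_l$ is positive, since all steps have positive diagonal entries.

\begin{lemma}\label{potential}
For every convergent algorithm and every integer $J\ge0$,
\[
U+\frac J2A\ge\sum_{l=1}^n\varphi_J(\beta_l).
\]
\end{lemma}

\begin{proof}
Consider functions $F:\mathbb Z\to[0,\infty)$ that vanish on the negative integers and are not identically zero. Put
\[
d(F)=\min\{k:F(k)>0\},\qquad \Phi(F)=\sum_{k=0}^{d(F)+J-1}\big(1-F(k)\big)_+ ,
\]
and let $F^+(k)=F(k-1)$. The following properties hold.
\begin{itemize}
\item[P1.] If $F\le G$, then $\Phi(G)\le\Phi(F)$. Neither the range of summation nor any term increases.
\item[P2.] $2\Phi\big((F+G)/2\big)\le\Phi(F)+\Phi(G)$. Each term is convex, and the range on the left is contained in both ranges on the right.
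\item[P3.] $\Phi(F^+)=\Phi(F)+1$.
\item[P4.] $\Phi(F/2)\le\Phi(F)+J/2$. Only the last $J$ terms change, and $(1-u/2)_+\le(1-u)_++\frac12$ for $u\ge0$.
\end{itemize}

Let $F_i^t(k)$ be the total weight of the paths from $(i,t)$ of length at most $k$. Then $\Phi(F_i^T)=0$. We go backwards in time. A step changes only the functions of its two nodes.

If $P_t=M_{ij}$, then
\begin{equation}\label{recsym}
F_i^t=F_j^t=\tfrac12\big(F_i^{t+1}+F_j^{t+1}\big)^+ .
\end{equation}
By P2 and P3, the sum $\sum_l\Phi(F_l)$ increases by at most $2$. If $P_t=M_{ij}^*$, then
\begin{equation}\label{recasym}
F_i^t=\tfrac12(F_i^{t+1})^+,\qquad F_j^t=F_j^{t+1}+\tfrac12(F_i^{t+1})^+ .
\end{equation}
By P1, P3 and P4, the sum increases by at most $1+J/2$. Hence $\sum_l\Phi(F_l^0)\le U+JA/2$.

For each end node, the paths from $(l,0)$ to that node of length at most $k$ have a total weight that is a multiple of $2^{-k}$ and is at most $\beta_l$. Thus $F_l^0(k)\le n\lfloor2^k\beta_l\rfloor/2^k$ for $k\ge0$. Now P1 gives $\Phi(F_l^0)\ge\varphi_J(\beta_l)$.
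\end{proof}

The next lemma is proved in Appendix A.

\begin{lemma}\label{line}
For $0<b\le1$,
\[
\varphi_0(b)\ge m+2(1-Nb),\qquad \varphi_2(b)\ge m+2\Big(2-\frac rN\Big)(1-Nb).
\]
\end{lemma}

Note that $\sum_l(1-N\beta_l)=r$. The case $J=0$ therefore recovers the bound
\begin{equation}\label{updates}
U\ge mn+2r
\end{equation}
of \cite{SLJJ}. The case $J=2$ gives
\[
2T=U+A\ge mn+2r\Big(2-\frac rN\Big)=2L_n .
\]
This is the lower bound in Theorem \ref{thm2}(i).

\subsection{A Nearly Fastest Algorithm}

Write $n=BQ+q$ with $0\le q<Q$, so that $B\ge R\ge2$. Divide the nodes into $Q$ \emph{groups} of sizes
\[
2R\ge s_1\ge\dots\ge s_Q\ge R,
\]
with at most one size strictly between $R$ and $2R$. Put $n_g=B+1$ for $g\le q$, and $n_g=B$ for $g>q$. Then $\sum_gn_g=n$. We have
\begin{equation}\label{demand}
s_g>R\ \Longrightarrow\ n_g\ge R+1.
\end{equation}
This is clear if $B>R$. If $B=R$, then $r=q<R$. In that case $s_g>R$ forces $g=1$ and $q\ge1$, so $n_g=R+1$.

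Call group $g$ a \emph{donor} if $s_g>n_g$, and a \emph{receiver} if $s_g<n_g$. Since $\sum_g(s_g-n_g)=0$, there is a bipartite multigraph between the donors and the receivers in which $\deg g=|s_g-n_g|$. By \eqref{demand}, a donor has degree at most $R-1\le B-1$. A receiver has degree at most $B+1-R\le B-1$.

K\H{o}nig's theorem \cite{Konig} states that a bipartite multigraph of maximum degree $\Delta$ has a proper edge colouring with $\Delta$ colours. Fix a proper edge colouring with the colours $1,\dots,B-1$. The algorithm has three stages.

\medskip
\noindent{\it Stage 1.} In group $g$, apply midpoint steps to $s_g-R$ disjoint pairs. The group now consists of $R$ clusters of size one or two. Divide them into two \emph{halves} of $R/2$ clusters each, with $\lfloor s_g/2\rfloor$ and $\lceil s_g/2\rceil$ nodes. Merge each half by Lemma \ref{merge}. Let $a_g$ and $a'_g$ be the values of the two halves, and put $z_g=(a_g+a'_g)/2$.

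\medskip
\noindent{\it Stage 2.} To each edge, joining a donor $g$ to a receiver $g'$, attach one fresh node from each half of $g$. Let these two nodes take asymmetric steps towards nodes in the corresponding halves of $g'$. They then hold $(a_g+a_{g'})/2$ and $(a'_g+a'_{g'})/2$, whose sum is $z_g+z_{g'}$.

By \eqref{demand}, each half of a donor retains at least
\[
\lfloor s_g/2\rfloor-(s_g-n_g)=n_g-\lceil s_g/2\rceil\ge1
\]
unattached nodes. After all edges have been treated, merge the unattached nodes of the two halves in every group. Their numbers differ by at most one, so Lemma \ref{merge} applies. Every group $g$ now has exactly $n_g-\deg g$ unattached nodes, and they hold $z_g$.

\medskip
\noindent{\it Stage 3.} For each colour, form a column. It contains the nodes attached to the edges of that colour, and one unattached node from every group that meets no such edge. The colouring is proper, so the column has $Q$ nodes and sum $\sum_gz_g$. Average each column.

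The columns use $B-1-\deg g$ unattached nodes of group $g$, and leave $n_g-B+1\in\{1,2\}$ of them. Merge these $Q$ remaining clusters. All nodes now hold $\frac1Q\sum_gz_g$.

\medskip
We now count the steps. The initial pairings take $2r$ updates. After them every node is updated $(\log R-1)+1+\log Q=m$ times. Hence $U=mn+2r$, which is optimal by \eqref{updates}.

Let $E$ be the number of edges. By convexity, $(s-n/Q)_+\le\frac{s-R}{R}(2R-n/Q)$ for $R\le s\le2R$. Therefore
\[
E\le\sum_g(s_g-B)_+\le q+\sum_g\Big(s_g-\frac nQ\Big)_+\le q+\frac rR\Big(R-\frac rQ\Big)=q+r-\frac{r^2}N .
\]
The edges account for $2E$ asymmetric steps. A group of size $R$ or $2R$ needs no others. The group of intermediate size, if there is one, needs at most $R-1$. The last merge needs at most $Q-1$. Since $3Q+R\le4\sqrt N$, we get
\[
A<2r-\frac{2r^2}N+4\sqrt N,\qquad T=\frac{U+A}2<L_n+2\sqrt n .
\]

Suppose that $2^m$ divides $r^2$, or equivalently that $R$ divides $r$. Then $q=0$, no group has intermediate size, and the last merge involves only single nodes. So $A=2E\le2r-2r^2/N$ and $T\le L_n$. This proves parts (i) and (ii) of Theorem \ref{thm2}.

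\begin{remark}
For $n=20$ the groups have sizes $8,4,4,4$, and the multigraph is a star with three edges. The three stages take $14$, $13$ and $20$ steps. Thus $\mathbf T_{20}=47$, whereas the algorithm of \cite{SLJJ} takes $52$ steps.
\end{remark}

\begin{remark}
Among the algorithms with exactly $mn+2r$ node updates, the least number of asymmetric steps is $2r(1-r/N)+O(\sqrt n)$. This follows from the bounds above and the identity $A=2T-U$.
\end{remark}

\subsection{The Error Term}

In the algorithm above, an asymmetric step does two jobs at once. It lowers the influence of some initial values and raises the influence of others. When $r$ is small compared with $\sqrt n$, no step can do both efficiently. This leads to the following bound, which is proved in Appendix B.

\begin{proposition}\label{sharp}
If $1\le r\le\sqrt N/300$, then every convergent algorithm has $2T\ge mn+5r$.
\end{proposition}

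Since $L_n\le mn/2+2r$, we get $\mathbf T_n\ge L_n+r/2$ in this range. Taking $r=\lfloor\sqrt N/300\rfloor$ completes the proof of Theorem \ref{thm2}(iii).

\subsection{A Single Asymmetric Step}

We now prove Theorem \ref{thm3}. Let $r>0$.

\medskip
\noindent{\it Existence.} It suffices to bring the vector $u$ of \eqref{twovalued} to consensus. For $n=3$, apply $M^*_{21}$ and then $M_{13}$.

Let $n\ge5$. If $r<N/2$, average the $r$ ones together with $N/2-r$ zeros, and rescale. In either case we have $\nu:=\max\{r,N/2\}$ ones and $n-\nu$ zeros, where $\nu\ge m$ and $n-\nu\ge m+1$.

Let $\gamma$ be an integer nearest to $2N\nu/n$, and put $\delta=n\gamma/N-2\nu$. Then $\delta$ is a multiple of $2^{-m}$, and $|\delta|\le n/(2N)<1$. Also $\delta\ne0$, because the odd part of $n$ divides neither $N/2$ nor $r=n-N$.

Use Lemma \ref{dilute} to produce a node holding $|\delta|$, and take a further node holding $0$. If $\delta<0$, let the first node take an asymmetric step towards the second. If $\delta>0$, let the second take one towards the first. The sum becomes $\nu+\delta/2$, so the mean is $\gamma/(2N)$.

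One node holds $1/2$. At most $m+2<n$ nodes have taken part, so another node still holds $0$ or $1$. After multiplication by $2N$, the state is an integer vector with an integer mean, and two of its entries differ by $N$. Lemma \ref{mix} completes the algorithm.

The upper bound on $\mathbf C_n^*$ now follows from Proposition \ref{fast}(b).

\medskip
\noindent{\it Lower bound.} Put
\[
J=\lceil m/4\rceil,\qquad \gamma'=\lfloor2^{m+J}/n\rfloor+1,\qquad \zeta=\frac{n\gamma'}{2^{m+J}}-1>0 .
\]
Call $n$ \emph{exceptional} if $\zeta<N^{-3/4}$. For fixed $m$ we have $\gamma'\le2^J$. For each value of $\gamma'$, the exceptional $n$ lie in an interval of length less than $2N^{1/4}$. So $O(\sqrt N)$ values $n\in(N,2N)$ are exceptional, and $O(\sqrt x)$ values in $[1,x]$ are.

Suppose that $n$ is not exceptional and $A=1$. Midpoint steps preserve the column sums of the product matrix. The asymmetric step changes them by half the difference of two probability vectors. Hence $\sum_l(n\beta_l-1)_+\le1/2$.

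It follows that at most $N^{3/4}/2$ indices satisfy $n\beta_l-1\ge\zeta$. For these indices,
\[
\varphi_J(\beta_l)\ge\log(2n/3)\ge\kappa_n-3 .
\]
For every other index we have $2^{m+J}\beta_l<\gamma'$, and so $\lfloor2^k\beta_l\rfloor\le\lfloor2^k/n\rfloor$ for all $k\le m+J$. In particular $\beta_l<2^{-m}$, and therefore
\[
\varphi_J(\beta_l)\ge\sum_{k=0}^{m+J}\Big(1-\frac{n\lfloor2^k/n\rfloor}{2^k}\Big)\ge\kappa_n-\frac n{2^{m+J}}\ge\kappa_n-2N^{-1/4}.
\]
Lemma \ref{potential} now gives $U\ge n\kappa_n-O(n^{3/4})$. This proves Theorem \ref{thm3}.

\section{Application: Lazy Swaps and Quantum Gossip}\label{sec:app}

A \emph{lazy swap} exchanges two given positions $i$ and $j$ with probability $p$, and otherwise does nothing \cite{AH,JJL}. Call it \emph{fair} if $p=1/2$. Its expected permutation matrix is $M_{ij}(p)$. A sequence of independent lazy swaps therefore sends every point to a uniformly distributed position exactly when the corresponding symmetric algorithm is convergent. Theorem \ref{thm1} gives the following.

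\begin{corollary}
For every $n$ there is a sequence of independent lazy swaps, all but at most one of them fair, that sends each of $n$ points to a uniformly distributed position. The least length of such a sequence is $\frac12n\kappa_n+O(n^{3/4}\log n)$.
\end{corollary}

Next let $\varrho$ be the density operator of $n$ qubits, and let $U_{ij}$ swap qubits $i$ and $j$. Consider quantum gossip steps
\[
\varrho\mapsto(1-p)\varrho+p\,U_{ij}\varrho U_{ij}^\dagger .
\]
Taking partial traces shows that the one-qubit reduced states are updated by $M_{ij}(p)$. If $p=1/2$ throughout, they can be brought to agreement in finite time from every initial state only when $n$ is a power of two \cite[Proposition 2]{SLJJ}. Theorem \ref{thm1} shows that one step with another value of $p$ removes this restriction. This statement concerns the reduced states only, and not full symmetrization of $\varrho$.

\section{Conclusions}\label{sec:con}

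On a complete interaction graph, one exceptional step removes the power-of-two obstruction to finite-time gossiping. The optimal cost is then governed by the Knuth--Yao number $\kappa_n$. We proved this for all $n$ when the step is weighted, and for almost all $n$ when it is asymmetric. With any number of asymmetric steps, we determined the least number of time steps up to an additive $2\sqrt n$, and exactly when $2^m$ divides $r^2$.

Three problems remain open: the exact value of $\mathbf T_n$ for all $n$, the optimal cost for intermediate numbers of asymmetric steps, and the linear term in the optimal cost when every symmetric step may have its own weight.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{line}}

Put $\tau=n/N\in[1,2)$, $x=Nb$ and $d=\lceil\log(1/b)\rceil$. Then $2^{m-d}\le x<2^{m-d+1}$ and $\varphi_2(b)\ge\varphi_0(b)=d$. We must show that
\[
d\ge m+2(1-x),\qquad \varphi_2(b)\ge m+2(3-\tau)(1-x).
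\]

\noindent{\it Case $d\le m$.} Here $1-x\le1-2^{m-d}\le d-m\le0$. Both inequalities follow, since the coefficients $2$ and $2(3-\tau)$ are at least one.

\medskip
\noindent{\it Case $d=m+1$.} Here $x\ge1/2$, which gives the first inequality. If $x\ge3/4$, then $2(3-\tau)(1-x)\le1$, which gives the second. If $x<3/4$, the terms $k=m+1$ and $k=m+2$ of $\varphi_2(b)$ both equal $1-\tau/2$. Then
\[
\varphi_2(b)=m+3-\tau\ge m+2(3-\tau)(1-x).
\]

\noindent{\it Case $d\ge m+2$.} The first inequality is immediate. Each of the last two terms of $\varphi_2(b)$ is at least $1-\tau x$. Hence
\[
\varphi_2(b)-m-2(3-\tau)(1-x)\ge2\tau-2+(6-4\tau)x .
\]
The right side is affine in $x$. It is nonnegative at $x=0$ and equals $1$ at $x=1/2$. Since $0<x<1/2$, it is nonnegative. \hfill$\square$

\subsection*{B. Proof of Proposition \ref{sharp}}

Suppose that $2T<mn+5r$. By \eqref{updates}, $A<3r$. We shall derive $A\ge3r$. The hypothesis on $r$ gives $\sqrt N\ge300$, and so $r\le N/90000$.

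\medskip
\noindent{\it Step 1: few steps are irregular.} Let $d_i^t=d(F_i^t)$ be the least length of a path from $(i,t)$. Call $P_t$ \emph{regular} if it is a midpoint step $M_{ij}$ with $d_i^{t+1}=d_j^{t+1}$. Call all other steps \emph{irregular}, and let $Y$ be their number.

By \eqref{recsym} and \eqref{recasym}, going backwards through a regular step increases $\sum_ld_l$ by $2$, and going backwards through an irregular step increases it by at most $1$. With $\sigma_l=d_l^0-m$, this gives
\[
\sum_l\sigma_l\le2T-Y-mn<5r-Y .
\]
Since $\beta_l\ge2^{-d_l^0}$, we also have $\sum_l(2^{-\sigma_l}-1)\le N-n=-r$.

Every nonzero integer $\sigma$ satisfies $\sigma+\frac32(2^{-\sigma}-1)\ge\frac14$. For $Z=\{l:\sigma_l\ne0\}$ it follows that $|Z|/4+Y\le7r/2$. Thus
\[
|Z|\le14r,\qquad Y\le7r/2 .
\]
The set $\Lambda=\{l:\beta_l<1/N\}$ is contained in $Z$. Since $\sum_l\beta_l=1$, at most $|\Lambda|-r\le14r$ indices have $\beta_l\ge2/N$.

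\medskip
\noindent{\it Step 2: most nodes are good.} Call a path \emph{regular} if, whenever $P_s$ is irregular, $i_s$ is neither of the two nodes of $P_s$. By backward induction, every regular path from $(i,t)$ has length $d_i^t$.

Let $w_i^t$ be the total weight of the regular paths from $(i,t)$, so that $w_i^T=1$. Going backwards, a regular step replaces two of these numbers by their mean, and an irregular step replaces two of them by zero. So $w_l:=w_l^0$ lies in $[0,1]$, and $\sum_l(1-w_l)\le2Y\le7r$.

Call $l$ \emph{good} if $l\notin Z$, $\beta_l<2/N$ and $1-w_l\le99r/N$. The number of good nodes is at least
\[
n-28r-7N/99\ge0.9N .
\]
For a good $l$, there are $Nw_l$ regular paths from $(l,0)$, each of weight $1/N$. Their end nodes are distinct, because $\beta_l<2/N$. The set $X_l$ of all other nodes therefore has size
\begin{equation}\label{X}
|X_l|=r+N(1-w_l)\le100r .
\end{equation}

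\noindent{\it Step 3: raising influence.} Put $\tilde P_t=P_t$ for a midpoint step, and $\tilde P_t=P_t-\frac12e_ie_j^T$ if $P_t=M^*_{ij}$. These matrices are nonnegative, with positive diagonal entries and column sums at most one. Let $\tilde\Psi=\tilde P_{T-1}\cdots\tilde P_0$.

For each asymmetric step $P_t=M^*_{ij}$, define
\[
y_t=\tilde P_{T-1}\cdots\tilde P_{t+1}e_i,\qquad \xi_t^T=e_i^TP_{t-1}\cdots P_0,\qquad \eta_t^T=e_j^TP_{t-1}\cdots P_0 .
\]
The vectors $\xi_t$ and $\eta_t$ are probability vectors. The entries of $y_t$ are nonnegative and sum to at most one. Let $\mu_t>0$ be the largest of them. Below, sums over $t$ run over the asymmetric steps, and $y(X)$ is the sum of the entries of a vector $y$ on a set $X$.

Telescoping gives
\[
\Psi=\tilde\Psi+\frac12\sum_ty_t\eta_t^T .
\]
Let $l$ be good. The regular paths from $(l,0)$ contribute their full weight to $\tilde\Psi$, and they end outside $X_l$. So the entries of column $l$ of $\tilde\Psi$ on $X_l$ sum to at most $1-w_l$. By \eqref{X}, the corresponding entries of $\Psi$ sum to at least $|X_l|/N=r/N+1-w_l$. Hence
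\[
\frac rN\le\frac12\sum_ty_t(X_l)\,\eta_t(l)\le\frac12\sum_t\min\{1,100r\mu_t\}\,\eta_t(l).
\]
Summing over the good nodes gives
\begin{equation}\label{up}
\sum_t\min\{1,100r\mu_t\}\ge1.8r .
\end{equation}

\noindent{\it Step 4: lowering influence.} An asymmetric step changes the column sums of the product matrix by $(\eta_t-\xi_t)/2$. Therefore $n\beta=\one+\frac12\sum_t(\eta_t-\xi_t)$, and
\[
\frac12\sum_t\xi_t(\Lambda)\ge\sum_{l\in\Lambda}(1-n\beta_l)=\sum_{l\notin\Lambda}(n\beta_l-1)\ge(n-14r)\frac rN\ge0.9r .
\]
Since $M^*_{ij}\ge\frac12e_ie_i^T$ entrywise, we have $\Psi\ge\frac12y_t\xi_t^T$ entrywise. For $l\in\Lambda$ this gives $\xi_t(l)\le2\beta_l/\mu_t\le2/(N\mu_t)$. Consequently
\begin{equation}\label{down}
\sum_t\min\Big\{1,\frac{28r}{N\mu_t}\Big\}\ge1.8r .
\end{equation}

\noindent{\it Step 5: conclusion.} For $a,b\ge0$ we have $\min\{1,a\}+\min\{1,b\}\le1+\sqrt{ab}$. Adding \eqref{up} and \eqref{down} gives
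\[
3.6r\le A\Big(1+\frac{\sqrt{2800}\,r}{\sqrt N}\Big)\le1.2A .
\]
Thus $A\ge3r$, a contradiction. \hfill$\square$

\end{document}
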